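# Sharp Limits of Cluster-Based Small-Gain Voltage Certificates: A 9/34 Law on Square Inverter Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster-based small-gain certificate of Rathnayake and Geng leaves two choices to the operator of a grid-forming inverter network: a partition and a set of normalization weights. This paper determines how much these choices can achieve for the decoupled voltage subsystem of a lossless network. A partition is measured by the widest voltage band in which it certifies every operating point, with the weights optimized at each point. On any connected network, this band is bounded on both sides by the attenuation of a random walk that is stopped on leaving its cluster. The resulting design problem is then solved, up to absolute constants, on a large periodic square mesh of identical inverters with inverse droop strength $\mu\le1$. Consider partitions with at most $s$ buses per cluster in which three connected cluster components meet at a face; this is automatic when $s$ is below the side of the mesh. The best of them certifies a band of order $\mu\min\{s,1/\mu\}^{9/34}$. The decentralized band has order $\mu$, and the true stability band has order $\mu^{1/2}$. Thus no such partition exceeds order $\mu^{25/34}$, however large its clusters are. The optimal order is attained by clusters that meet at angles of $144^\circ$, $108^\circ$ and $108^\circ$, while small rectangular clusters gain at most a logarithm.

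## 1 Introduction

Stability certificates for inverter networks trade accuracy for locality. For droop-controlled grid-forming inverters on lossless lines, network-level conditions go back to [2]. Bus-level conditions were obtained in [3] under angle–voltage decoupling and in [4] without it, and a line-level condition was given in [5]. An exact matrix criterion, with local relaxations, appears in [6]. Peng and Liu [7] distinguish conservatism due to missing information from conservatism due to the method of analysis.

Rathnayake and Geng [1] make the resolution of the test a design variable. Building on the vector small-gain theorem [8], they certify the voltage subsystem through products of gains along cycles inside each cluster and along paths that leave it. They show that a partition never does worse than the decentralized test, and that it helps only if it contains the channels on which that test fails. They also identify the best weights for singleton clusters and for a single cluster. Between these extremes, the best weights and the size of the possible improvement are left open.

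This paper asks how much can be gained from clusters of $s$ buses when both the weights and the shapes are optimal. Let $\varepsilon(\mathcal P)$ be the logarithmic width of the largest voltage band throughout which a partition $\mathcal P$ passes the test of [1].

The first result applies to every connected lossless network. It relates $\varepsilon(\mathcal P)$ to an attenuation index that does not depend on the operating point (Theorem 1). For small inverse droop strength $\mu$, this index is approximately $\mu$ times the mean exit time of a random walk from its cluster, started at the *worst* bus.

The main result concerns a periodic square mesh of identical inverters (Theorem 2). A cluster of $s$ buses can have mean exit time of order $s$ at its center and $s^{1/2}$ along a straight side. The bottleneck is a junction, where three clusters must share the full angle. We prove that at every junction some cluster gains at most a factor of order $s^{9/34}$ over the decentralized test, and we construct a partition with this gain at every bus. The gain saturates at $s=1/\mu$, which leaves a polynomial gap to the true stability limit. If each mesh bus carries a spur, one operating point enforces the same upper bound on all partitions whose clusters have fewer buses than the side of the mesh (Corollary 1).

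Several ingredients are classical. The weights are optimized by the diagonal scaling argument for Metzler matrices [9]. The decay estimate is a lattice version of Carleman's method [10], and its use for several disjoint sets follows the idea of Alt, Caffarelli and Friedman [11]. General discrete estimates are developed in [12], but here the exact exponent is needed, so the estimate is proved directly. Escape exponents for walks in cones are known [13]; we include a short proof that is uniform in the direction of the cone. Honeycomb structures arise for a different exit-time functional in [14]. To our knowledge, the max–min partition problem, its exponent and the two-scale construction are new.

Section 2 fixes the model. Section 3 optimizes the weights, and Section 4 states the mesh law. Section 5 gives examples and Section 6 concludes. Theorem 2 is proved in the Appendix.

## 2 Modeling and Certification

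### 2.1 Network and Voltage Model

*Notation:* The letters $c,C$ denote positive absolute constants that may change from line to line. We write $x^+=\max\{x,0\}$, and $X\asymp Y$ if $cY\le X\le CY$.

**Assumption 1.** The network has bus set $\mathcal V$ with $|\mathcal V|\ge2$, and is connected, lossless and inductive. The line susceptance magnitudes satisfy $b_{ik}=b_{ki}\ge0$, and the shunt magnitudes satisfy $\hat b_i\ge0$.

Bus $i$ has reactive droop gain $k_{\mathrm Q_i}>0$, filter constant $\tau_i>0$ and steady voltage $V_i>0$. Put

$$b_i=\sum_{k\ne i}b_{ik},\qquad w_{ik}=\frac{b_{ik}}{b_i},\qquad (Wu)_i=\sum_{k\neq i}w_{ik}u_k .$$

The voltage subsystem of [1] can be written as

$$\delta\dot V_i=\frac{k_{\mathrm Q_i}b_iV_i}{\tau_i}\bigl(-d_i\,\delta V_i+(W\delta V)_i\bigr),\tag{1}$$

where

$$d_i=m_i+2-\frac{(WV)_i}{V_i},\qquad m_i=\frac1{k_{\mathrm Q_i}b_iV_i}+\frac{2\hat b_i}{b_i}.\tag{2}$$

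Every positive vector $V$ is an operating point with zero angle differences for suitable setpoints. At such a point the decoupling that leads to (1) is exact.

Let $\mu_i$ be the value of $m_i$ at $V_i=1$. If $1\le V_i\le e^\varepsilon$, then

$$e^{-\varepsilon}\mu_i\le m_i\le\mu_i.\tag{3}$$

We use the following maximum principle repeatedly. If $A\subsetneq\mathcal V$, $c_i\ge1$, $c_iu_i\ge(Wu)_i$ on $A$ and $u\ge0$ off $A$, then $u\ge0$.

### 2.2 The Certificate and Its Band

Choose weights $\zeta_{ik}>0$ that sum to one over the neighbors $k$ of $i$. When $d_i>0$, the gains of [1] are

$$\gamma_{ik}=\frac{w_{ik}}{d_i\zeta_{ik}} .$$

**Definition 1** *(Certification).* A partition $\mathcal P$ *certifies* $V$ if all $d_i>0$ and some weights satisfy, for every cluster $A$:

1. every simple cycle in $A$ has gain product below one;
2. every simple path that starts in $A$ and leaves $A$ at its last step, and not before, has gain product below one.

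These are the hypotheses of [1, Theorem 1], and they imply that (1) is exponentially stable. We allow arbitrary weights, which may depend on $V$. Our upper bounds therefore cover the uniform, proportional and power-law choices of [1].

**Definition 2** *(Voltage bands).* The *certified band* $\varepsilon(\mathcal P)$ is the supremum of all $\varepsilon$ such that $\mathcal P$ certifies every $V\in[1,e^\varepsilon]^{\mathcal V}$. The *stability band* $\varepsilon_{\rm eig}$ is the corresponding supremum with certification replaced by exponential stability of (1).

## 3 Certified Band under Optimal Normalization

### 3.1 Elimination of the Weights

The conditions for a cluster involve only the weights at its own buses, so clusters can be treated separately.

**Lemma 1** *(Optimal weights).* A cluster $A\subsetneq\mathcal V$ satisfies Definition 1 for some weights if and only if there is a vector $u$ with

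$$u=1\text{ off }A,\qquad 0<u_i<1\ \text{ and }\ d_iu_i>(Wu)_i\quad(i\in A).\tag{4}$$

**Proof.** Given (4), we have $d_i>0$ on $A$. The weights $\zeta_{ik}=w_{ik}u_k/(Wu)_i$ give $\gamma_{ik}<u_i/u_k$. Products telescope, which proves both conditions.

Conversely, multiply all gains by $1+\eta$, with $\eta>0$ so small that both conditions persist. Let $u_i\in(0,1)$ be the largest resulting product over the paths in condition 2 that start at $i$. Put $u=1$ off $A$. Deleting a cycle from a walk does not decrease its product, so $u_i\ge(1+\eta)\gamma_{ik}u_k$ for each neighbor $k$. Multiplying by $d_i\zeta_{ik}$ and summing over $k$ gives (4). $\square$

**Proposition 1** *(Benchmarks).* Under Assumption 1, let $\mu_{\min}=\min_i\mu_i$. The singleton partition has certified band $\log(1+\mu_{\min})$, and

$$\varepsilon_{\rm eig}\ge\log(1+\sqrt{\mu_{\min}}).$$

If the graph is bipartite and shunt-free, with $\mu_i\equiv\mu$ and $\tau_i\equiv\tau$, then also $\varepsilon_{\rm eig}\le\log(1+\sqrt\mu+\mu)$.

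**Proof.** Write $\rho=e^\varepsilon$. By Lemma 1, singletons certify $V$ exactly when all $d_i>1$. The minimum of $V_i(d_i-1)$ over the band is $\mu_i+1-\rho$, which proves the first claim.

For $u_i=1/V_i$,

$$d_i-\frac{(Wu)_i}{u_i}=m_i-\sum_kw_{ik}\frac{(V_i-V_k)^2}{V_iV_k}\ge\frac{\mu_i-(\rho-1)^2}{\rho}.\tag{5}$$

A Metzler matrix that maps a positive vector to a negative vector is Hurwitz [9]. This proves the second claim.

Finally, put $V=1$ on one color class and $V=\rho$ on the other. Vectors that are constant on each class form an invariant subspace of (1). Stability on it requires $(\mu+2-\rho)(\mu+2\rho-1)>\rho$, that is, $\mu^2+\mu(\rho+1)>2(\rho-1)^2$. This fails at $\rho=1+\sqrt\mu+\mu$. $\square$

### 3.2 The Attenuation Index

**Definition 3** *(Attenuation).* For a cluster $A\subsetneq\mathcal V$, let $f^A$ solve

$$(1+\mu_i)f^A_i=(Wf^A)_i\quad(i\in A),\qquad f^A=1\text{ off }A.\tag{6}$$

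The *attenuation index* of a partition with at least two clusters is

$$a(\mathcal P)=\min_{A\in\mathcal P}\ \min_{i\in A}\ (-\log f^A_i).$$

Thus $f^A$ is the steady response of $A$, at the flat profile $V\equiv1$, to a unit deviation of all other buses. It is also the probability that the random walk with transition matrix $W$ leaves $A$ alive, if it survives each visit to $i$ with probability $1/(1+\mu_i)$. In particular, $0<f^A<1$ on $A$.

**Theorem 1** *(Certified band of a partition).* Under Assumption 1, let $\mathcal P$ have at least two clusters, and put $\mu_0=\min\{1,\mu_{\min}\}$. Then

$$\left(\frac1{a(\mathcal P)}+\frac2{\sqrt{\mu_0}}\right)^{-1}\le\varepsilon(\mathcal P)\le a(\mathcal P).\tag{7}$$

**Proof.** *Upper bound.* Let $0<\varepsilon<\varepsilon(\mathcal P)$, $\rho=e^\varepsilon$ and $i\in A\in\mathcal P$. We show that $f^A_i\le1/\rho$. If $\rho\le1+\mu_i$, this follows from (6).

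Otherwise, take $V_i=1$ and $V_j=\rho$ for $j\ne i$. With $\delta=1-1/\rho$,

$$d_i=\mu_i+2-\rho,\qquad 1\le d_j\le1+\mu_j+w_{ji}\delta\quad(j\ne i).$$

Let $u$ satisfy (4), and put $v=\min\{1,u/u_i\}$. Then $v_i=1$ and $v=1$ off $A$. Moreover $d_jv_j\ge(Wv)_j$ on $A$: this follows from (4) where $v_j=u_j/u_i$, and from $d_j\ge1$ elsewhere.

Obtain $F$ from $v$ by lowering its value at $i$ to $1/\rho$. For $j\in A\setminus\{i\}$,

$$(1+\mu_j)F_j\ge(Wv)_j-w_{ji}\delta=(WF)_j .$$

At $i$, the inequality $\rho>1+\mu_i$ gives $(WF)_i\le d_i\le(1+\mu_i)/\rho$. The maximum principle yields $f^A\le F$, and hence $f_i^A\le1/\rho$.

*Lower bound.* Let $\varepsilon>0$ be smaller than the left side of (7), and put $\eta=2\varepsilon/\sqrt{\mu_0}$. Then $2\varepsilon\le\eta<1$ and $\varepsilon<(1-\eta)a(\mathcal P)$. For $V$ in the band and $f=f^A$, define

$$u_j=e^\varepsilon f_j^{1-\eta}/V_j .$$

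We have $u<1$ on $A$ and $u\ge1$ off $A$. Fix $i\in A$ and write $x_k=\log(V_k/V_i)$. The weighted arithmetic–geometric mean inequality gives

$$u_k/u_i\le(1-\eta)f_k/f_i+\eta e^{-x_k/\eta}.$$

Using (6), $|x_k|\le\varepsilon$, and $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$\begin{aligned}\frac{(Wu)_i}{u_i}+\frac{(WV)_i}{V_i}-2&\le(1-\eta)\mu_i+\sum_kw_{ik}\bigl[\eta(e^{-x_k/\eta}-1)+e^{x_k}-1\bigr]\\&\le(1-\eta)\mu_i+\frac{2\varepsilon^2}{\eta}\le\Bigl(1-\frac\eta2\Bigr)\mu_i<e^{-\varepsilon}\mu_i .\end{aligned}$$

By (2) and (3), $d_iu_i>(Wu)_i$. Lowering $u$ to $1$ off $A$ gives (4). $\square$

## 4 Resolution Law on the Square Mesh

### 4.1 Main Result

**Assumption 2.** The network is the $N\times N$ square mesh with periodic boundary, $N\ge16$. All lines have susceptance magnitude $b$, all inverters are identical, and there are no shunts. The inverse droop strength is $\mu=1/(4k_{\mathrm Q}b)\le1$.

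A *component* of a partition is a connected component of one of its clusters. Splitting clusters into components does not change $a(\mathcal P)$. A *junction* is a face of the mesh whose corners lie in at least three different components.

**Lemma 2** *(Existence of a junction).* If every component misses some row and some column, there is a junction. In particular, this holds if all clusters have fewer than $N$ buses.

**Proof.** Lift the partition to the plane. Each component lifts to bounded copies, separated by the missed rows and columns. Replace each copy by the union of the closed unit squares centered at its buses.

Lebesgue's covering theorem [15] states that if finitely many closed sets cover a square and none meets two opposite sides, then some point lies in three of them. Apply it to a large square. The resulting point is the center of a face. Two copies of one component cannot share a face, so this face is a junction. $\square$

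**Theorem 2** *(The 9/34 law).* Under Assumption 2, let $s\ge1$ and $\sigma=\min\{s,1/\mu\}$, and suppose $N\ge4\sqrt\sigma$.

**(i)** Every partition with a junction and at most $s$ buses per cluster satisfies

$$\varepsilon(\mathcal P)\le a(\mathcal P)\le C\mu\,\sigma^{9/34}.$$

**(ii)** Some partition with a junction and at most $s$ buses per cluster satisfies

$$\varepsilon(\mathcal P)\ge c\mu\,\sigma^{9/34}.$$

The proof is given in the Appendix.

Multiplying the decentralized band by $T$ thus requires at least of order $T^{34/9}$ buses per cluster. If $N\ge4/\sqrt\mu$, no partition with a junction certifies more than $C\mu^{25/34}$, whatever its cluster sizes. Equivalently, certifying a prescribed band $\varepsilon$ forces $k_{\mathrm Q}b\le C\varepsilon^{-34/25}$. By Proposition 1, stability itself permits $k_{\mathrm Q}b$ of order $\varepsilon^{-2}$.

### 4.2 Interpretation of the Exponent

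The following calculation motivates the construction. A walk started at the apex of a sector of opening $\pi/\nu$ travels a distance $R$ inside it with probability of order $R^{-\nu}$. It then stays for about $R^2$ steps. For clusters of diameter $L$, three equal angles would give exit times $L^{1/2}$, that is, $s^{1/4}$.

One can do better by serving the clusters at different scales. Up to distance $\ell$, one cluster receives $144^\circ$ and reaches exit time $\ell^{2-5/4}=\ell^{3/4}$. Beyond that distance it continues as a thin strip. The other two start with $108^\circ$ each and then receive almost a half-plane. Their exit time is $\ell^{2-5/3}(L/\ell)$. The two values agree at $\ell=L^{12/17}$, where both equal $L^{9/17}=s^{9/34}$.

**Remark 1** *(Scope).* Theorem 2 limits the family of tests in [1], and not all local tests. Positivity of the middle expression in (5) is a one-hop test that reaches the order $\sqrt\mu$. A second-order dependence on voltage differences is also present in the line-level condition of [5]. In the terminology of [7], the gap is induced by the method.

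### 4.3 Partitions Chosen after the Operating Point

In Definition 2 the partition is fixed while the operating point varies. On a slightly larger network, the upper bound survives the opposite order of choices.

**Corollary 1** *(One operating point for all partitions).* Start from a mesh satisfying Assumption 2 with $\mu\le1/2$. Attach to each bus $i$ a spur bus $i'$ with an identical inverter, through a line of susceptance magnitude $b$. Set $V=e^\varepsilon$ on the mesh and $V=1$ on the spurs, where $\varepsilon>0$. If a partition with at most $s<N$ buses per cluster certifies this $V$, then

$$\varepsilon\le C\mu\min\{s,1/\mu\}^{9/34}.$$

The same operating point is stable whenever $e^\varepsilon-1<\sqrt{4\mu/5}$.

**Proof.** Stability follows from (5), since $\mu_{\min}=4\mu/5$. Put $\rho=e^\varepsilon$. The coefficients (2) are $d'=4\mu+2-\rho$ at a spur and $d=(4\mu/\rho+6-1/\rho)/5$ at a mesh bus. If $d'\ge1$, then $\varepsilon\le4\mu$.

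Otherwise $0<d'<1$. Apply Lemma 1 to the cluster of $i'$. It gives $u_i<d'u_{i'}<d'$, so $i$ belongs to that cluster. Substituting $u_{i'}>u_i/d'$ into (4) at $i$ gives

$$(5d-1/d')\,u_i>\sum_{k}u_k,$$

where the sum is over the four mesh neighbors. Since $1/y\ge2-y$ for $y>0$, we have $5d-1/d'\le4+8\mu$.

Hence $u$ is a supersolution of (6) on the mesh with parameter $2\mu$. The induced partition of the mesh therefore has attenuation at least $-\log d'\ge\rho-1-4\mu$ for that parameter. It has a junction by Lemma 2, and $N\ge4\sqrt s$. Theorem 2(i) completes the proof. $\square$

## 5 Analytical Examples

### 5.1 Dense Networks

Multiplying (6) by $b_i$ and summing over $A$ gives

$$\sum_{i\in A}b_i\mu_if^A_i=\sum_{i\in A,\,k\notin A}b_{ik}(1-f_i^A).$$

Since $f^A\le e^{-a(\mathcal P)}$ on $A$, Theorem 1 implies, for every cluster,

$$e^{\varepsilon(\mathcal P)}-1\le\frac{\sum_{i\in A}b_i\mu_i}{\sum_{i\in A,\,k\notin A}b_{ik}}.\tag{8}$$

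Take a complete graph with equal susceptances and $\mu_i\equiv\mu$. Applying (8) to the smallest cluster gives $e^{\varepsilon(\mathcal P)}-1<2\mu$ for every partition into two or more clusters. No choice of clusters or weights doubles the decentralized tolerance. This is in line with the small benefit of clustering that [1] reports for the dense Kron-reduced 39-bus system.

### 5.2 Rectangular Clusters

Under Assumption 2, suppose one cluster is an axis-parallel rectangle of at most $s<N/2$ buses. Place the origin of the Appendix at a corner of the rectangle. The cluster then lies in a quadrant, so $\nu_A\ge2$ in Lemma 3. The function $g$ in (14) is nonpositive, and (10) and (14) give $\varepsilon(\mathcal P)\le C\mu(1+\log\sigma)$. The case of bounded $\sigma$ is covered at the start of Section 7.2.

The table collects the bands on a mesh with even $N\ge4\sqrt\sigma$.

| Test | Voltage band |
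|---|---|
| Singleton clusters | $\log(1+\mu)$ |
| Partition with a rectangular cluster of at most $s<N/2$ buses | $O(\mu(1+\log\sigma))$ |
| Best partition with a junction and at most $s$ buses per cluster | $\asymp\mu\sigma^{9/34}$ |
| Eigenvalue test | $\asymp\mu^{1/2}$ |

## 6 Conclusions

With optimal weights, the voltage band of the cluster-based certificate is controlled by the least attenuated bus. On the periodic square mesh, junctions limit the benefit of clustering to the sharp order $\min\{s,1/\mu\}^{9/34}$. Tuning weights and reshaping clusters therefore cannot close the gap to the eigenvalue test as long as a junction remains. The constants have not been optimized, so the construction settles the exponent and is not a layout recommendation for small systems. Irregular planar networks and lossy lines remain open.

## 7 Appendix (Proof of Theorem 2)

### 7.1 Auxiliary Definitions and Results

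Place the buses at $(\mathbb Z+\frac12)^2$ modulo $N$, so that the origin is the center of a face. Let $|z|$ be the distance to the origin. Each bus owns the closed unit square centered at it. For an edge $e$, write $\nabla_eG$ for the difference of $G$ along $e$ and $\bar G_e$ for its average over the endpoints.

Let $x\in A$ be a corner of the central face that has a neighbor outside $A$. The Green function $G$ vanishes off $A$ and solves $(1+\mu)G-WG=\mathbf 1_{\{x\}}$ on $A$. It satisfies

$$0\le G\le4,\qquad \sum_e(\nabla_eG)^2\le16,\qquad \mu G\le WG-G\ \text{ off }x.\tag{9}$$

Indeed, $G$ is maximal at $x$, and $(WG)(x)\le\frac34G(x)$, so $G(x)\le4$. The energy equals $4\sum G(G-WG)\le4G(x)$.

By symmetry of $W$, we have $1-f^A_x=\mu\sum_yG(y)$. Also $f^A_x\ge1/(4(1+\mu))\ge1/8$. Hence, if $A$ is a cluster or a component of $\mathcal P$,

$$a(\mathcal P)\le-\log f_x^A\le8\mu\sum_yG(y).\tag{10}$$

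Put $r_k=k^{3/2}$ for $k\ge1$. Let $\theta_k(A)$ be the total angle of the part of the circle $|z|=(r_k+r_{k+1})/2$ covered by squares of $A$. Define

$$\nu_A(t)=\min\{4,\pi/\theta_k(A)\}\quad\text{for }r_k\le e^t<r_{k+1}.$$

For disjoint sets, the angles $\theta_k$ sum to at most $2\pi$.

**Lemma 3** *(Lattice Carleman estimate).* Let $1\le R\le N/4$. Suppose a path outside $A$ joins a corner of the central face to $\{|y|\ge R\}$. Then

$$M(r):=\max_{|y|\ge r}G(y)\le C\exp\Bigl(-\int_0^{\log r}\nu_A(t)\,dt\Bigr),\qquad1\le r\le R.\tag{11}$$

**Proof.** Split each face along a diagonal, and let $F$ be the piecewise linear interpolant of $G$. Each edge is a leg of two triangles of area $1/2$, so $\int|\nabla F|^2=\sum_e(\nabla_eG)^2$. Put $E(r)=\int_{|z|\ge r}|\nabla F|^2$.

Fix a large $k$ with $r_{k+1}\le R$. Write

$$r=r_k,\qquad h=r_{k+1}-r_k\asymp r^{1/3},\qquad D=E(r)-E(r+h),$$

and let $\nu\in[\frac12,4]$ be the value of $\nu_A$ on this ring. Let $Q=\{r+2\le|z|\le r+h-2\}$. Every triangle that meets $Q$ lies in the ring. Below, $\|\cdot\|$ is the norm of $L^2(Q)$, and $\partial_r,\partial_\tau$ are the radial and tangential derivatives.

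*Step 1: a Poincaré inequality.* A radial segment of $Q$ meets $O(h)$ triangles. By Cauchy–Schwarz, $F$ varies by at most $C\sqrt{hD}$ along it. If its midpoint lies in the square of a bus outside $A$, then $F\le C\sqrt D$ at the midpoint. In that case $F\le m:=C\sqrt{hD}$ on the whole segment.

The remaining directions form an open set of measure at most $\theta_k(A)$. This set is not the full circle, because the given path crosses the ring. Apply Wirtinger's inequality to $(F-m)^+$ on each of its arcs and integrate over the radius. This gives

$$\|F\|\le\frac{(r+h)\theta_k(A)}{\pi}\|\partial_\tau F\|+m|Q|^{1/2}\le\frac r\nu\|\partial_\tau F\|+Cr^{5/6}\sqrt D.\tag{12}$$

In particular, $\|F\|\le Cr\sqrt D$.

*Step 2: energy decay.* Choose a smooth radial cutoff $0\le\chi\le1$, equal to $0$ for $|z|\le r+4$ and to $1$ for $|z|\ge r+h-4$, with

$$|\nabla\chi|\le(1+Ch^{-1/2})/h,\qquad|\nabla^2\chi|\le Ch^{-3/2}.$$

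A linear ramp smoothed over length $\sqrt h$ has these properties. Its interpolant $\tilde\chi$ has gradient supported in $Q$, and $|\nabla\tilde\chi-\nabla\chi|\le Ch^{-3/2}$.

By (9), $\sum\chi G(G-WG)\le0$. Summation by parts gives

$$E(r+h)\le\sum_e\bar\chi_e(\nabla_eG)^2\le-\sum_e\bar G_e\,\nabla_e\chi\,\nabla_eG .$$

On a triangle with leg $e$, we have $|\bar G_e-F|\le\sqrt2|\nabla F|$. Grouping the last sum by triangles and using (12),

$$\begin{aligned}E(r+h)&\le\Bigl|\int F\,\nabla\tilde\chi\cdot\nabla F\Bigr|+\frac{CD}h\\&\le\frac{1+Ch^{-1/2}}h\|F\|\,\|\partial_rF\|+Ch^{-3/2}rD+\frac{CD}h\\&\le\frac r{2\nu h}\bigl(1+Cr^{-1/6}\bigr)D .\end{aligned}$$

The last step uses $2\|\partial_\tau F\|\|\partial_rF\|\le D$. Since $h/r\asymp1/k$ and $r^{-1/6}=k^{-1/4}$, rearranging yields

$$E(r_{k+1})\le E(r_k)\exp\bigl(-2\nu\log(r_{k+1}/r_k)+Ck^{-5/4}\bigr).$$

The errors are summable. Together with $E\le16$ and $\nu_A\le4$, this proves

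$$E(r)\le C\exp\Bigl(-2\int_0^{\log r}\nu_A\Bigr),\qquad1\le r\le R.\tag{13}$$

*Step 3: a pointwise bound.* For $r\le20$, (11) follows from (9). Otherwise, some circle of radius $\varrho\in[r/4,r/2]$ satisfies $\int_{|z|=\varrho}|\nabla F|^2\le4E(r/4)/r$. The function $F$ vanishes where the path crosses this circle. Hence $F\le C\sqrt{E(r/4)}$ on the circle, and $G\le C\sqrt{E(r/8)}$ at the vertices of the triangles that meet it. The maximum principle extends this bound to all buses outside the circle. Now (13) and $\nu_A\le4$ give (11). $\square$

**Lemma 4** *(Escape from a sector).* Let $\nu\in\{5/4,5/3\}$, and let $\rho$ exceed an absolute constant. Consider a closed planar sector of opening $\pi/\nu$ and radius $\rho+1$, with its apex at a bus and any direction. Use polar coordinates $(r,\psi)$ about the apex, with $\psi=0$ on the axis. With probability at least $c\rho^{-\nu}$, simple random walk from the apex stays in the sector until it reaches

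$$Y=\{\rho\le r\le\rho+1,\ |\psi|\le\pi/(4\nu)\}.$$

**Proof.** For a large constant $r_0$, put

$$H=r^\nu\cos\nu\psi+\rho^{-2\nu}r^{3\nu}\cos3\nu\psi-r^{3/4}\cos\psi-2r_0^\nu .$$

Let $U$ be the set of buses with $r_0<r<\rho$ and $|\psi|<\pi/(2\nu)$. The first two terms of $H$ are harmonic. Taylor's formula gives, on $U$,

$$WH-H=\tfrac7{64}r^{-5/4}\cos\psi+O(r^{\nu-4})\ge0,$$

because $\cos\psi\ge\cos72^\circ$ and $r_0$ is large.

At a bus through which the walk can leave $U$, we have $H\le0$ unless the bus lies in $Y$. There are three cases.

- If $r\le r_0$, the constant term dominates the first two terms.
- Within distance one of a side, the first two terms are $O(r^{\nu-1})=O(r^{2/3})$. The third term dominates them.
- If $r\ge\rho$ and $\pi/4\le|\nu\psi|\le\pi/2$, the first two terms sum to $r^\nu\cos\nu\psi\,[1+(r/\rho)^{2\nu}(4\cos^2\nu\psi-3)]\le0$.

On $Y$, we have $H\le C\rho^\nu$.

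One coordinate direction satisfies $|\psi|\le\pi/4$ and thus points into the sector. Along it $\cos\nu\psi\ge\cos(5\pi/12)>0$. After a fixed number $n_0$ of steps in this direction, the walk is at a bus of $U$ with $H\ge1$, provided $\rho$ is large. These steps have probability $4^{-n_0}$. Optional stopping of the submartingale $H$ finishes the proof. $\square$

### 7.2 The Upper Bound at a Junction

By (10) and Theorem 1, it suffices to find one component at the junction with $\sum G\le C\sigma^{9/34}$. We always have $\sum G\le\min\{4s,1/\mu\}\le4\sigma$, so we may assume $L:=\sqrt\sigma\ge16$. Put $\Lambda=\log L$.

*Step 1: summing the Green function.* Suppose $|A|\le s$ and (11) holds for $1\le r\le L$ with some rate $0\le\nu(t)\le4$. We claim that

$$\sum_yG(y)\le Ce^{g(\Lambda)}+C\int_0^\Lambda e^{g(t)}dt,\qquad g(t)=\int_0^t(2-\nu).\tag{14}$$

The buses with $|y|\le L$ are handled by summing over annuli $e^j\le|y|<e^{j+1}$, since $|g'|\le2$.

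If $\sigma=s$, the other buses contribute at most $sM(L)\le Ce^{g(\Lambda)}$. If $\sigma=1/\mu$, take a radial cutoff $\chi$ equal to $0$ for $|z|\le L/2$ and to $1$ for $|z|\ge L$, with $|\nabla^2\chi|\le C/L^2$. By (9),

$$\mu\sum_{|y|\ge L}G\le\sum\chi(WG-G)=\sum G(W\chi-\chi)\le CM(L/4).$$

This contribution is again at most $Ce^{g(\Lambda)}$, which proves (14).

*Step 2: reduction to one scale.* Define

$$Z(t)=\int_0^t\bigl(\nu-\tfrac{11}6\bigr)^+,\qquad\hat g=g+\frac Z{11},\qquad g^*=\max_{[0,\Lambda]}\hat g .$$

Almost everywhere, $1\le6g'+6Z'$. Therefore

$$\int_0^\Lambda e^g\le6e^{g(\Lambda)}+6e^{g^*}\int_0^\Lambda e^{-Z/11}Z'\le72e^{g^*}.$$

Thus

$$\sum_yG(y)\le Ce^{g^*}.\tag{15}$$

Moreover $\hat g'=\varphi(\nu)$, where $\varphi(\nu)=2-\nu+\frac1{11}(\nu-\frac{11}6)^+\le2$.

For $\nu=\min\{4,\pi/\theta\}$ and $1\le\beta\le5/3$,

$$\varphi(\nu)\le2-2\beta+\beta^2\theta/\pi.\tag{16}$$

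If $\nu=4$, this holds because $\varphi(4)<-4/3$. Otherwise it is equivalent to $(\nu-\beta)^2/\nu\ge\frac1{11}(\nu-\frac{11}6)^+$. For $\nu\ge11/6$, this follows from $\nu-\beta\ge\nu-\frac{11}6$ and $1-\beta/\nu\ge\frac1{11}$.

*Step 3: three components.* Place the origin at the junction. Let $A_1,A_2,A_3$ be different components containing corners $x_1,x_2,x_3$ of the central face. Each $x_j$ has a neighbor outside $A_j$.

Let $R^*$ be the median of the three numbers $\max_{y\in A_j}|y|$, and put $R=\min\{L,\max\{1,R^*\}\}$. For each $j$, one of the other components reaches distance $R^*$. Lemma 3 therefore gives (11) for $1\le r\le R$ with rate $\nu_j=\nu_{A_j}$. If $R=1$, this is just (9).

If $R<L$, extend the rates to $(\log R,\Lambda]$ as follows. Use $\nu_j=0$ for one component that reaches farthest, and $\nu_j=4$ for the other two. The bound (11) remains valid: the first $M_j$ is nonincreasing, and the other two vanish beyond $R$.

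Let $t_j$ maximize $\hat g_j$, and relabel so that $t_1\le t_2\le t_3$. Since $\varphi(4)<0$, we have $t_2\le\log R$. Write $\theta_j$ for the angle of $A_j$ on the ring at radius $e^t$.

For $t<t_1$, apply (16) with $\beta=5/4,\,5/3,\,5/3$:

$$16\varphi(\nu_1)+9\varphi(\nu_2)+9\varphi(\nu_3)\le-32+\frac{25}\pi(\theta_1+\theta_2+\theta_3)\le18 .$$

For $t_1<t<t_2$, apply it with $\beta=1$:

$$9\varphi(\nu_2)+9\varphi(\nu_3)\le\frac9\pi(\theta_2+\theta_3)\le18 .$$

For $t_2<t<t_3$, we have $9\varphi(\nu_3)\le18$. Integrating these three inequalities gives

$$16g_1^*+9g_2^*+9g_3^*\le18\Lambda .$$

Some $g_j^*$ is therefore at most $18\Lambda/34$. For that component, (15) gives $\sum G\le CL^{9/17}=C\sigma^{9/34}$. This proves part (i). $\square$

### 7.3 Construction of the Partition

If $\sigma$ is below an absolute constant, singletons suffice by Proposition 1. Otherwise put

$$L=\sqrt\sigma/10,\qquad\ell=L^{12/17},$$

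so that both $\ell$ and $L/\ell$ are large.

*Step 1: the clusters.* Divide the torus into congruent squares with side between $4L$ and $8L$. Consider one corner of a square, with its two sides as coordinate axes. Draw a polygonal line from $(L,0)$ to $(0,L)$ with the following eight edges.

| Direction | $108^\circ$ | $144^\circ$ | $180^\circ$ | $150^\circ$ | $120^\circ$ | $90^\circ$ | $126^\circ$ | $162^\circ$ |
|---|---|---|---|---|---|---|---|---|
| Length | $\ell$ | $\ell$ | $L'$ | $\ell$ | $\ell$ | $L'$ | $\ell$ | $\ell$ |

The endpoints determine $L'=L-O(\ell)$. The line is symmetric about the diagonal, and the piece that it cuts off lies in $\{z_2\le2\ell\}\cup\{z_1\le3\ell\}$.

Cut off such a piece at every corner of every square. The four pieces around a common vertex form a *cross*, and the rest of each square is a *cell*. The interior angles of a cross are $144^\circ$ and $210^\circ$. Those of a cell are $150^\circ$ and $216^\circ$, except for angles of $108^\circ$ at the tips of the crosses.

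Translate the pattern so that no bus lies on an edge. The buses in each polygon form one cluster. Every cluster lies in a square of side $8L$, so it has at most $81L^2\le s$ buses. Since $N\ge40L$, Lemma 2 provides a junction.

Let $T_A(y)$ be the mean exit time of simple random walk $X_t$ from $A$, started at $y$. The process $|X_t-z|^2-t$ is a martingale. It follows that $T_A\le49L^2$, and that

$$T_A(y)\ge R^2-|y-z|^2\tag{17}$$

whenever the polygon of $A$ contains the disc with center $z$ and radius $R$. We now show that $T_A(x)\ge cL^{9/17}$ at every bus $x\in A$.

*Step 2: buses away from the $108^\circ$ corners.* Near its vertices, each polygon is one of finitely many fixed figures scaled by $\ell$. Nonadjacent edges are therefore at distance at least $c\ell$. For a small constant $c_0$, the disc of radius $c_0\ell$ about $x$ meets at most two edges, and any two are adjacent. Inside this disc, the polygon coincides with the plane, a half-plane or a wedge.

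A convex wedge contains its translate to any of its points, and a reflex wedge is a union of two half-planes. Hence one of the following holds:

- $x$ is the apex of a $144^\circ$ sector of radius $c_0\ell$ inside the polygon;
- $x$ lies in a $108^\circ$ wedge, within distance $\ell$ of its corner.

In the first case, apply Lemma 4 with $\nu=5/4$ and $\rho=c_0\ell/3$. The disc of radius $\rho/2$ about any point of $Y$ lies in the sector of radius $c_0\ell$. By (17) and the strong Markov property,

$$T_A(x)\ge c\,\ell^{-5/4}\ell^2=cL^{9/17}.$$

*Step 3: buses near a $108^\circ$ corner.* By symmetry, take the corner to be $(L,0)$. The sector with apex $x$, directions $[0^\circ,108^\circ]$ and radius $10\ell+1$ lies in the cell. Apply Lemma 4 with $\nu=5/3$ and $\rho=10\ell$.

A point $y\in Y$ is seen from $x$ in a direction between $27^\circ$ and $81^\circ$. Thus $4\ell\le y_2\le12\ell$ and $|y_1-L|\le12\ell$. The disc with center $(y_1,\,2\ell+L/2)$ and radius $L/2$ lies in the cell. By (17),

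$$T_A(y)\ge(y_2-2\ell)(L-y_2+2\ell)\ge\ell L .$$

Consequently,

$$T_A(x)\ge c\,\ell^{-5/3}\ell L=cL^{9/17}.$$

*Step 4: from exit times to the band.* The function $q=1-f^A$ vanishes off $A$ and satisfies $q-Wq=\mu(1-q)$ on $A$. The exit time satisfies $T_A-WT_A=1$ there. The maximum principle first gives $q\le\mu T_A\le1/2$, and then $q\ge\mu T_A/2$. Since $-\log f^A\ge q$,

$$a(\mathcal P)\ge c\mu L^{9/17}\ge c\mu\sigma^{9/34}.$$

Finally, $\mu\sigma^{9/34}\le\mu^{25/34}\le\sqrt\mu$. The lower bound in Theorem 1 therefore gives $\varepsilon(\mathcal P)\ge c\mu\sigma^{9/34}$. This proves part (ii). $\square$

## References

[1] B. Rathnayake and S. Geng, "Cluster-based distributed small-signal stability certificates for grid-forming inverter networks," arXiv:2607.16985, 2026.

[2] J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, "Conditions for stability of droop-controlled inverter-based microgrids," *Automatica*, vol. 50, 2014.

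[3] Z. Siahaan, E. Mallada, and S. Geng, "Decentralized stability criteria for grid-forming control in inverter-based power systems," *IEEE PES General Meeting*, 2024.

[4] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832.

[5] Z. Wang, S. Chatterjee, S. Geng, R. Pates, and E. Mallada, "Decentralized stability certificates in IBR-dominated grids: The role of the network state," arXiv:2607.01643, 2026.

[6] I. Bačić et al., "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260, 2026.

[7] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[8] I. Karafyllis and Z.-P. Jiang, "A vector small-gain theorem for general non-linear control systems," *IMA J. Math. Control Inform.*, vol. 28, 2011.

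[9] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[10] K. Haliste, "Estimates of harmonic measures," *Ark. Mat.*, vol. 6, 1965.

[11] H. W. Alt, L. A. Caffarelli, and A. Friedman, "Variational problems with two phases and their free boundaries," *Trans. Amer. Math. Soc.*, vol. 282, 1984.

[12] D. Chelkak, "Robust discrete complex analysis: A toolbox," *Ann. Probab.*, vol. 44, 2016.

[13] D. Denisov and V. Wachtel, "Random walks in cones," *Ann. Probab.*, vol. 43, 2015.

[14] L. Briani and D. Bucur, "Mean-to-max ratio of the torsion function and honeycomb structures," arXiv:2301.09319, 2023.

[15] W. Hurewicz and H. Wallman, *Dimension Theory*, Ch. IV. Princeton University Press, 1941.
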